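# A gap theorem for the bias of kernel smoothing on manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** For data with a smooth positive density on a compact connected submanifold of Euclidean space without boundary, the Gaussian kernel density estimator with bandwidth $\varepsilon$ has bias $O(\varepsilon^2)$. We determine how far this rate can improve when the manifold is even-dimensional and has a spin$^c$ structure of nonzero index, as every closed symplectic manifold does. For every embedding and every such density, the maximal bias is then either of exact order $\varepsilon^2$ or exponentially small. The second case requires the homotopy type of a complex with only even-dimensional cells, and it occurs on all adjoint orbits of compact connected Lie groups. Without the index assumption, the intermediate order $\varepsilon^4$ occurs.

## 1 Introduction

High-dimensional data are often modeled as a sample from an unknown low-dimensional manifold $\mathbb M\subset\mathbb R^D$. Kernel smoothing then has to use ambient distances, and the curvature of $\mathbb M$ enters its bias. Bae and Polonik (2026, Theorem 3.5) show that the Gaussian kernel density estimator (KDE) of a density $\rho$ has bias
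$$-\tfrac{\varepsilon^2}{2}\,(\Delta_{\mathbb M}\rho+c\rho)+o(\varepsilon^2),$$
where $c$ is a curvature term. They remark that the order $\varepsilon^2$ may not be improvable in general, on the grounds that the curvature term can be removed only on flat manifolds.

Flatness is not the right criterion. On a compact flat manifold $c$ never vanishes identically. On the round two-sphere with uniform sampling, the bias is exponentially small, by Archimedes' formula for the area of a cap. The term $c\rho$ may also cancel against $\Delta_{\mathbb M}\rho$. We therefore ask how much a favorable embedding and a favorable density can gain.

We answer this question for even-dimensional manifolds that have a spin$^c$ structure of nonzero index. This is a condition on the smooth manifold only, and it puts no restriction on the metric or the codimension. Our main result is a *gap theorem*: either the KDE overestimates somewhere by order $\varepsilon^2$, or its bias is *exponentially small everywhere*. In the second case, $\mathbb M$ is simply connected and has no homology in odd degrees. When the topology rules this case out, we obtain a sharp lower bound of order $\varepsilon^2$ for every embedding, *uniformly over all densities*.

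Several related results are known. Expansions of the bias appear in Coifman and Lafon (2006), and convergence rates in Berenfeld and Hoffmann (2021) and Wu and Wu (2022). The function $c$ is the potential of da Costa (1981). It also governs the volume of small extrinsic balls (Karp and Pinsky, 1989). Hypersurfaces on which this volume is exactly Euclidean were studied by Kowalski and Preiss (1987). The exactness of Gaussian integrals on adjoint orbits, which gives our basic examples, goes back to Harish-Chandra (1957) and Duistermaat and Heckman (1982).

Topological restrictions on extrinsic curvature have been derived from scalar curvature (Petrunin, 2024; Chodosh and Li, 2026) and from homology vanishing theorems (Lawson and Simons, 1973; Onti and Vlachos, 2022). Our obstruction is of a different kind. It applies to simply connected manifolds of positive scalar curvature. It also applies in dimensions $d\ge6$, where $c>0$ does not force any Betti number to vanish, as the product of a torus with a small three-sphere shows. For surfaces, the gap theorem reduces to the fact that closed umbilic surfaces are spheres. To our knowledge, it is new in higher dimensions.

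The proof uses a nonlinear Dirac equation modeled on the Seiberg–Witten equations (Witten, 1994). We borrow the idea of finite-dimensional approximation from Furuta (2001), and that of a large coupling constant from Taubes (1996). Spin$^c$ Dirac operators were used to bound conformal Laplacians in dimension four by Gursky and LeBrun (1998). The geometry of our equality case is a Hermitian version of a condition that Ferus (1980) studied for Kähler submanifolds.

Section 2 fixes notation. Section 3 states the lower bound, the gap theorem and the resulting convergence rates. Section 4 gives examples, and Section 5 discusses limitations. All proofs are in the appendix.

## 2 Preliminaries

Let $\mathbb M\subset\mathbb R^D$ be a smooth compact connected submanifold without boundary, of dimension $d\ge2$. We write $\mathrm{II}$ for its second fundamental form, $\mathrm{II}^\circ$ for the trace-free part, and $H=\operatorname{tr}\mathrm{II}$. The shape operator of a normal vector $\xi$ is given by $\langle A_\xi X,Y\rangle=\langle\mathrm{II}(X,Y),\xi\rangle$. The scalar curvature is $\mathrm{Sc}=\|H\|^2-\|\mathrm{II}\|^2$, and $\Delta_{\mathbb M}=-\operatorname{div}\nabla$. We denote the reach of $\mathbb M$ by $\tau>0$, open balls of $\mathbb R^D$ by $B(x,r)$, and the volume of the unit ball of $\mathbb R^d$ by $\omega_d$. Unmarked integrals are with respect to the volume measure.

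Let $K_\varepsilon(t)=(2\pi\varepsilon^2)^{-d/2}e^{-t^2/(2\varepsilon^2)}$. For smooth $v$, Theorem 3.5 of Bae and Polonik (2026) gives, uniformly in $x$,
$$\int K_\varepsilon(\|\cdot-x\|)\,v=v(x)-\frac{\varepsilon^2}{2}Lv(x)+O(\varepsilon^3),\qquad L=\Delta_{\mathbb M}+c.\tag{2.1}$$
Evaluating the Gaussian moments in their definition of $c$ yields
$$c=\tfrac13\mathrm{Sc}-\tfrac1{12}\big(\|H\|^2+2\|\mathrm{II}\|^2\big)=\tfrac14\|H\|^2-\tfrac12\|\mathrm{II}\|^2 .$$
The lowest eigenvalue $\lambda_0$ of $L$ is simple and has a smooth positive eigenfunction $u_0$. Every positive eigenfunction is a multiple of $u_0$. If $\mathbb M$ is flat, then $c=-\|H\|^2/4\not\equiv0$, and so $\lambda_0<0$.

We can also write
$$L=\Delta_{\mathbb M}+\frac{d-2}{4(d-1)}\mathrm{Sc}-\frac{d}{4(d-1)}\|\mathrm{II}^\circ\|^2,$$
where the first two terms form the conformal Laplacian. Let $\widetilde{\mathbb M}$ be the image of $\mathbb M$ under a Möbius transformation that is finite on $\mathbb M$, or under inverse stereographic projection. If the metric is multiplied by $e^{2\sigma}$, then $\|\mathrm{II}^\circ\|^2$ is multiplied by $e^{-2\sigma}$. Hence
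$$\widetilde L\big(e^{-(d-2)\sigma/2}v\big)=e^{-(d+2)\sigma/2}Lv.\tag{2.2}$$

For spin geometry we follow Lawson and Michelsohn (1989). When $d$ is even, a spin$^c$ structure provides a Hermitian bundle $\mathbb S=\mathbb S^+\oplus\mathbb S^-$. Tangent vectors act on it by skew-Hermitian Clifford multiplication, with $X\cdot X\cdot\psi=-\|X\|^2\psi$. A compatible connection defines the Dirac operator $\mathsf D=\sum_je_j\cdot\nabla_j$, where $(e_j)$ is an orthonormal frame. The index of $\mathsf D$ from $\mathbb S^+$ to $\mathbb S^-$ is $\langle e^{c_1/2}\hat A(\mathbb M),[\mathbb M]\rangle$, where $c_1$ is the Chern class of the structure.

## 3 The bias of kernel smoothing on manifolds

**Assumption 3.1.** $\mathbb M\subset\mathbb R^D$ is a smooth compact connected submanifold without boundary, of dimension $d\ge2$.

**Assumption 3.2.** $X_1,\dots,X_n$ are i.i.d. from a distribution $\mathbb P$ with a smooth positive density $\rho$ on $\mathbb M$.

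**Assumption 3.3.** The dimension $d=2m$ is even, and $\mathbb M$ has a spin$^c$ structure of nonzero index.

*These assumptions are in force unless we say otherwise.*

Assumption 3.3 holds whenever $\mathbb M$ is spin$^c$ and some $a\in H^2(\mathbb M;\mathbb R)$ has $a^m\ne0$. Indeed, $a$ may be taken integral. After twisting by a line bundle with Chern class $ka$, the index is a polynomial in $k$ with leading coefficient $\langle a^m,[\mathbb M]\rangle/m!$. This covers all closed symplectic manifolds, including orientable surfaces, even-dimensional tori and smooth complex projective varieties.

The KDE and its mean are
$$\rho_{n,\varepsilon}(x)=\frac1n\sum_{i=1}^nK_\varepsilon(\|X_i-x\|),\qquad\rho_\varepsilon(x)=\mathbb E\,\rho_{n,\varepsilon}(x).$$
The mean of the unnormalized kernel smoother of a function $f$ is obtained by replacing $\rho$ with $\rho f$. After rescaling, our results on the bias therefore also cover smooth positive $f$.

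### 3.1 Bounding the bias from below

**Theorem 3.4.**

(a) *We have $\lambda_0\le0$. If $\lambda_0=0$, then $\mathbb M$ has the homotopy type of a CW complex with only even-dimensional cells.*

(b) *With the infimum taken over all continuous positive densities on $\mathbb M$,*
$$\inf_\rho\,\sup_{x\in\mathbb M}\left|\frac{\rho_\varepsilon(x)}{\rho(x)}-1\right|=\frac{|\lambda_0|}{2}\,\varepsilon^2+O(\varepsilon^3).$$
*The implied constant depends only on the embedded manifold.*

In particular, suppose that $\mathbb M$ is not simply connected, or has nonzero homology in some odd degree. Then $\lambda_0<0$ for every embedding. Even a density chosen separately for each bandwidth has relative bias of order at least $\varepsilon^2$.

### 3.2 The gap

When $\lambda_0=0$, the density proportional to $u_0$ removes the term of order $\varepsilon^2$. The next theorem shows that it removes all later terms as well.

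**Theorem 3.5.** *Exactly one of the following holds.*

(a) *There is $x\in\mathbb M$ with $\lim_{\varepsilon\to0}\varepsilon^{-2}\big(\rho_\varepsilon(x)-\rho(x)\big)>0$.*

(b) *For all $x\in\mathbb M$ and $0<r<2\tau$,*
$$\mathbb P(B(x,r))=\omega_d\,r^d\rho(x).\tag{3.1}$$

*Case (b) holds if and only if $\lambda_0=0$ and $\rho$ is proportional to $u_0$. In that case, for $\varepsilon\le1$,*
$$\sup_{x\in\mathbb M}|\rho_\varepsilon(x)-\rho(x)|\le C\varepsilon^{-d}e^{-2\tau^2/\varepsilon^2},\tag{3.2}$$
*where $C$ depends on $d$, $\tau$ and $\max\rho$.*

On the unit two-sphere with uniform density, $\tau=1$ and the relative bias is $-e^{-2/\varepsilon^2}$. So the range of $r$ in (3.1) and the exponent $2\tau^2$ in (3.2) are optimal.

For uniform sampling, the theorem says that either $c<0$ somewhere, or $c\equiv0$ and all extrinsic balls centered on $\mathbb M$ of radius less than $2\tau$ have Euclidean volume.

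### 3.3 Rates of convergence

**Corollary 3.6.** *There is $\varepsilon_0>0$, depending on $\mathbb M$ and $\rho$, such that*
$$R_n=\inf_{0<\varepsilon<\varepsilon_0}\,\sup_{x\in\mathbb M}\mathbb E\big(\rho_{n,\varepsilon}(x)-\rho(x)\big)^2$$
*satisfies $R_n\asymp n^{-4/(d+4)}$ in case (a) of Theorem 3.5, and $R_n=O\big((\log n)^{d/2}/n\big)$ in case (b).*

Thus the usual rate is either exact, or it improves to the parametric rate up to a logarithmic factor.

## 4 Examples

### 4.1 Exponentially small bias

**Proposition 4.1.** *Let $\mathbb M$ be an adjoint orbit of positive dimension of a compact connected Lie group, whose Lie algebra carries an invariant inner product. Then (3.1) and (3.2) hold for the uniform density. They also hold on every compact Möbius image of $\mathbb M$, for the density proportional to $e^{-(d-2)\sigma/2}$, with $\sigma$ as in (2.2).*

These orbits include complex projective spaces, complex Grassmannians and complex flag manifolds. The first assertion is, for small radii, the classical exactness mentioned in the introduction. The second comes from the gap theorem, since (2.2) by itself controls only the term of order $\varepsilon^2$.

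### 4.2 Bias of exact order $\varepsilon^2$

For $m\ge3$, the manifold $\mathbb{CP}^m\#(S^3\times S^{2m-3})$ satisfies Assumption 3.3 and has nonzero third homology. So does a smooth cubic threefold. On these manifolds, case (a) of Theorem 3.5 holds for every embedding and every smooth positive density, although they are simply connected and carry metrics of positive scalar curvature.

### 4.3 An intermediate order

The index assumption cannot be dropped.

**Proposition 4.2.** *Let $\mathbb M\subset\mathbb R^6$ be the product of a circle of radius $1$ and a three-sphere of radius $\sqrt3$, which does not satisfy Assumption 3.3. For the uniform density,*
$$\rho_\varepsilon/\rho=1+\varepsilon^4/24+O(\varepsilon^6).$$

Taking products with round two-spheres gives the same expansion in every even dimension $d\ge4$.

## 5 Discussion

Our lower bounds concern the unnormalized Gaussian smoother and are not minimax bounds. Signed kernels avoid them. For instance, by (2.1), the estimator $\frac43\rho_{n,\varepsilon}-\frac13\rho_{n,2\varepsilon}$ has no bias of order $\varepsilon^2$ on any manifold.

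We have not classified the manifolds on which case (b) of Theorem 3.5 occurs. All examples known to us are diffeomorphic to adjoint orbits. We also do not know which orders are possible in a fixed dimension when Assumption 3.3 fails.

## A Proofs

### A.1 Auxiliary results

For spinors $\chi,\phi$, we write $\chi\phi^*$ for the map $s\mapsto\langle s,\phi\rangle\chi$. Endomorphisms carry the Hilbert–Schmidt norm. Identities between Sobolev sections hold almost everywhere. We use three known results.

**Proposition A.1** (Lawson and Michelsohn, 1989, Section II.8 and Appendix D).

(a) *For a smooth real one-form $a$, put $\nabla^a=\nabla+ia$ and $\mathsf D_a=\mathsf D+ia\,\cdot$. There is a smooth Hermitian endomorphism $\mathcal E$, independent of $a$, such that for smooth $\psi$,*
$$\int\|\mathsf D_a\psi\|^2=\int\|\nabla^a\psi\|^2+\int\langle\mathcal E\psi,\psi\rangle+\ell_\psi(a),\qquad\ell_\psi(a)=\int\langle i\,da\cdot\psi,\psi\rangle\in\mathbb R.\tag{A.1}$$

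(b) *The bundle $\operatorname{End}\mathbb S$ is the complex Clifford bundle, and every $\nabla^a$ induces the Levi-Civita connection on it. With $\mathcal D\Phi=\sum_je_j\cdot\nabla_j\Phi$, every $\Phi\in W^{1,2}(\operatorname{End}\mathbb S)$ satisfies*
$$\int\|\mathcal D\Phi\|^2=\int\|\nabla\Phi\|^2+\frac14\int\sum_\nu\sum_{j<k}\kappa_j\kappa_k\big\|[e_je_k,\Phi]\big\|^2.\tag{A.2}$$
*Here $\nu$ runs over an orthonormal normal frame, and for each $\nu$, $(e_j)$ is an orthonormal eigenbasis of $A_\nu$ with eigenvalues $\kappa_j$.*

Formula (A.2) is the Bochner formula for differential forms, with the curvature operator written as $\sum_\nu\Lambda^2A_\nu$ by the Gauss equation. It extends from smooth sections by density.

A compact submanifold of Euclidean space is *taut* if every squared distance function that is a Morse function on it is perfect over $\mathbb Z_2$.

**Proposition A.2** (Ozawa, 1986). *On a compact connected taut submanifold, each component of the critical set of a squared distance function is a closed taut submanifold. Its tangent space at each point is the kernel of the Hessian.*

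**Proposition A.3** (Morrey, 1958). *A smooth solution of a real-analytic system of partial differential equations is real-analytic if the linearization at that solution is elliptic in the sense of Douglis and Nirenberg.*

### A.2 Proof of Theorem 3.4

We construct a test function for $L$ from the index. Assumption 3.3 enters through the following lemma.

**Lemma A.4.** *There is $\Phi\in W^{1,2}(\operatorname{End}\mathbb S)$, positive semidefinite and of rank at most one almost everywhere, such that $\int\|\Phi\|^2=1$ and $(\mathcal D\Phi)\Phi=0$.*

*Proof.* Exchanging $\mathbb S^+$ and $\mathbb S^-$ if necessary, assume that the index is positive. Let $\alpha_1,\alpha_2,\dots$ be smooth real one-forms that are dense in the uniform norm. For $k\ge1$, put
$$a_k(\psi)=k\sum_{l\le k}\ell_\psi(\alpha_l)\,\alpha_l .$$
This map is even and has values in a finite-dimensional space. It is continuous and bounded on the unit sphere of $L^2$.

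*Solving a nonlinear Dirac equation.* Fix $k$. Let $E_N^\pm$ be spanned by the eigensections of $\mathsf D^2$ in $\mathbb S^\pm$ with eigenvalue at most $N$, and let $\Pi_N$ be the orthogonal projection onto $E_N^-$. Then $\mathsf DE_N^+\subset E_N^-$ and $\dim E_N^+>\dim E_N^-$. By the Borsuk–Ulam theorem, the odd map
$$\psi\mapsto\mathsf D\psi+\Pi_N\big(i\,a_k(\psi)\cdot\psi\big)$$
has a zero on the $L^2$-unit sphere of $E_N^+$.

At these zeros, $\|\mathsf D\psi\|_{L^2}$ is bounded independently of $N$. A subsequence therefore converges weakly in $W^{1,2}$ and strongly in $L^2$ as $N\to\infty$. The limit $\psi_k$ has norm one and solves $\mathsf D_a\psi_k=0$ with $a=a_k(\psi_k)$. It is smooth by elliptic regularity.

*Bounding the solutions.* For this $a$, formula (A.1) gives
$$\int\|\nabla^a\psi_k\|^2+k\sum_{l\le k}\ell_{\psi_k}(\alpha_l)^2\le\sup\|\mathcal E\|.\tag{A.3}$$
Where $\psi_k\neq0$, write $\psi_k=u_k\phi$ with $u_k=\|\psi_k\|$, and decompose
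$$\nabla_j^a\psi_k=(\partial_ju_k)\phi+i\,b_k(e_j)\phi+\chi_j,\qquad\langle\chi_j,\phi\rangle=0,$$
with a real one-form $b_k$. Put $\Phi_k=u_k\phi\phi^*$. On the zero set of $\psi_k$, put $\Phi_k=0$ and $b_k=0$. Then $\Phi_k$ is Lipschitz, and off the zero set
$$\nabla_j\Phi_k=(\partial_ju_k)\phi\phi^*+\chi_j\phi^*+\phi\chi_j^* .$$
By (A.3), $\Phi_k$ is bounded in $W^{1,2}$ and $b_k$ is bounded in $L^2$. Since $(\nabla_j\Phi_k)\Phi_k=u_k\big(\nabla_j^a\psi_k-ib_k(e_j)\phi\big)\phi^*$, the Dirac equation gives
$$(\mathcal D\Phi_k)\Phi_k=-i\,b_k\cdot\Phi_k.\tag{A.4}$$

Now replace $a$ by $a+t\alpha_l$ in (A.1), keep $\psi_k$ fixed, and differentiate at $t=0$. The left side has derivative zero, so
$$2\int u_k\langle b_k,\alpha_l\rangle=-\ell_{\psi_k}(\alpha_l).\tag{A.5}$$
By (A.3), this tends to zero as $k\to\infty$, for each $l$.

*Passing to the limit.* Along a subsequence, $\Phi_k\to\Phi$ weakly in $W^{1,2}$, strongly in $L^2$ and almost everywhere, and $b_k\to b$ weakly in $L^2$. The limit $\Phi$ is positive semidefinite of rank at most one, and it has $L^2$-norm one. Also $u_k\to u:=\operatorname{tr}\Phi$ in $L^2$. So (A.5) gives $ub=0$, and hence $b\cdot\Phi=0$. Each side of (A.4) is a product of a weakly and a strongly convergent sequence in $L^2$. Therefore $(\mathcal D\Phi)\Phi=0$. ∎

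Fix such a $\Phi$, and let $u=\operatorname{tr}\Phi=\|\Phi\|$. On $\{u=0\}$, both $\nabla\Phi$ and $\nabla u$ vanish almost everywhere. At the other points write $\Phi=u\phi\phi^*$ with a unit spinor $\phi$, which we will not differentiate. Differentiating $\Phi^2=u\Phi$ shows that the compression of $\nabla_j\Phi$ to $\phi^\perp$ vanishes. Thus
$$\nabla_j\Phi=(\partial_ju)\phi\phi^*+\chi_j\phi^*+\phi\chi_j^*,\qquad\langle\chi_j,\phi\rangle=0,$$
and the equation of Lemma A.4 reads
$$\nabla u\cdot\phi+\sum_je_j\cdot\chi_j=0.\tag{A.6}$$

Define a skew-symmetric endomorphism $J$ of the tangent space by
$$\langle JX,Y\rangle=\operatorname{Re}\langle iX\cdot\phi,Y\cdot\phi\rangle .$$
It depends linearly on $\phi\phi^*$. The map $X\mapsto X\cdot\phi$ is a real isometry, and $JX\cdot\phi$ is the real orthogonal projection of $iX\cdot\phi$ onto its image. Hence $\|JX\|\le\|X\|$, with equality exactly when $JX\cdot\phi=iX\cdot\phi$. In particular,
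$$\Theta:=\sum_\nu\Big(\tfrac18\|[A_\nu,J]\|^2+\tfrac14\big(\|A_\nu\|^2-\|JA_\nu\|^2\big)\Big)\ge0 .$$

**Lemma A.5.** *We have*
$$\int\big(\|\nabla u\|^2+cu^2\big)+\int_{\{u>0\}}\Big(u^2\Theta+\Big\|\sum_j\chi_j\otimes e_j\cdot\phi\Big\|^2\Big)=0.\tag{A.7}$$

*Proof.* We evaluate the three terms of (A.2). First, $\|\nabla\Phi\|^2=\|\nabla u\|^2+2\sum_j\|\chi_j\|^2$.

Next, (A.6) gives $\mathcal D\Phi=\sum_j(e_j\cdot\phi)\chi_j^*$. For a complex tangent vector $v$, the parallelogram law gives $\|v\cdot\phi\|^2+\|\bar v\cdot\phi\|^2=2\|v\|^2$. Apply this to $v=\sum_j\langle s,\chi_j\rangle e_j$, and sum over $s$ in an orthonormal basis of spinors. We obtain
$$\|\mathcal D\Phi\|^2=2\sum_j\|\chi_j\|^2-\Big\|\sum_j\chi_j\otimes e_j\cdot\phi\Big\|^2 .$$

Finally, for $j\ne k$, the operator $e_je_k$ is unitary and skew-Hermitian, and $|\langle e_je_k\cdot\phi,\phi\rangle|=|J_{jk}|$. So $\|[e_je_k,\phi\phi^*]\|^2=2(1-J_{jk}^2)$. The contribution of $\nu$ to the curvature term is therefore $u^2$ times
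$$\frac14\sum_{j\ne k}\kappa_j\kappa_k(1-J_{jk}^2)=\frac14\Big(\sum_j\kappa_j\Big)^2-\frac12\sum_j\kappa_j^2+\frac18\sum_{j,k}J_{jk}^2(\kappa_j-\kappa_k)^2+\frac14\sum_j\kappa_j^2\big(1-\|Je_j\|^2\big).$$
The sum of this expression over $\nu$ is $c+\Theta$. Substituting into (A.2) proves (A.7). ∎

For the equality case we need a definition. Let $u$ be a smooth positive function. An orthogonal almost complex structure $J$ of class $W^{1,2}$ is called *$u$-balanced* if, for all tangent vectors $X$,
$$\nabla_{JX}J=J\,\nabla_XJ,\tag{A.8}$$
$$\theta(X):=\sum_j\langle(\nabla_jJ)X,e_j\rangle=-2\,(JX)\log u.\tag{A.9}$$

**Lemma A.6.** *Suppose that $\mathbb M$ lies in the unit sphere and $\lambda_0=0$. Then there is a $u_0$-balanced structure $J$ that commutes with all shape operators almost everywhere.*

*Proof.* Both integrals in (A.7) are nonnegative, so both vanish. Hence $u$ minimizes the Rayleigh quotient and is a positive multiple of $u_0$. It follows that $\Phi/u$ and $J$ are of class $W^{1,2}$.

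The position vector is a unit normal with shape operator $-I$. So $\Theta=0$ implies that $J$ is orthogonal and commutes with all shape operators. Thus $J^2=-I$ and $(JX-iX)\cdot\Phi=0$ for all $X$. Differentiating this identity and applying the result to $\phi$ gives
$$u\,\big((\nabla_YJ)X\big)\cdot\phi=-(JX-iX)\cdot\chi_Y,\qquad\chi_Y=\sum_j\langle Y,e_j\rangle\chi_j.\tag{A.10}$$

Choose an orthonormal basis of the form $e_1,Je_1,\dots,e_m,Je_m$. The vanishing of the last term of (A.7) says that
$$\sum_{l\le m}(\chi_{e_l}+i\chi_{Je_l})\otimes e_l\cdot\phi=0 .$$
The spinors $e_l\cdot\phi$, $l\le m$, are complex linearly independent, so $\chi_{JY}=i\chi_Y$ for all $Y$. Since $iV\cdot\phi=JV\cdot\phi$ for every tangent vector $V$, (A.10) now gives (A.8).

For (A.9), put $Z=JX-iX$. We use (A.10), then the Clifford relation with $\chi_j\perp\phi$, then (A.6), and finally $Z\cdot\phi=0$:
$$u\,\theta(X)=\operatorname{Re}\sum_j\langle e_j\cdot Z\cdot\chi_j,\phi\rangle=-\operatorname{Re}\sum_j\langle Z\cdot e_j\cdot\chi_j,\phi\rangle=\operatorname{Re}\langle Z\cdot\nabla u\cdot\phi,\phi\rangle=-2\langle JX,\nabla u\rangle .$$
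This completes the proof. ∎

*Proof of Theorem 3.4.* (a) Lemma A.5 gives $\lambda_0\le0$. Suppose that $\lambda_0=0$. By (2.2), this property is preserved by inverse stereographic projection. So we may assume that $\mathbb M$ lies in the unit sphere.

By Lemma A.6, almost every tangent space has an orthogonal complex structure commuting with all shape operators. By compactness of the orthogonal group, so does every tangent space. Hence all eigenvalues of all shape operators have even multiplicity.

The Hessian of the height function $h_\xi=\langle\xi,\cdot\rangle$ at a critical point is $A_\xi$. Almost every $h_\xi$ is a Morse function, and all its indices are even. Morse theory gives the asserted CW complex.

(b) For the upper bound, take $\rho$ proportional to $u_0$ in (2.1). For the lower bound, the symmetry of the kernel and (2.1) with $v=u_0$ give
$$\int u_0\,\rho_\varepsilon\ge\Big(1+\frac{|\lambda_0|}2\varepsilon^2-C\varepsilon^3\Big)\int u_0\,\rho$$
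for every density $\rho$, where $C$ does not depend on $\rho$. So $\rho_\varepsilon/\rho$ is at least the factor in parentheses at some point. ∎

### A.3 Proof of Theorem 3.5

The structure of Lemma A.6 is only weakly differentiable. We first show that it is smooth on a dense open set. We then prove (3.1) there for small radii, and extend it by analyticity.

The first lemma is a weak form of an integral identity for Hermitian manifolds (cf. Gauduchon, 1984).

**Lemma A.7.** *A round sphere of even dimension $p\ge4$ has no $u$-balanced structure, for any smooth positive $u$.*

*Proof.* Let $\mathsf k>0$ be the curvature of the sphere. For a skew-symmetric endomorphism field $\Omega$, integration by parts and the Ricci identity give
$$\int\Big(\Big\|\sum_j(\nabla_j\Omega)e_j\Big\|^2-\sum_{j,k}\big\langle(\nabla_j\Omega)e_k,(\nabla_k\Omega)e_j\big\rangle\Big)=(p-2)\,\mathsf k\int\|\Omega\|^2 .$$
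By density, this holds in $W^{1,2}$. Take $\Omega=uJ$ with $J$ a $u$-balanced structure. By (A.9), $\sum_j(\nabla_j\Omega)e_j=-J\nabla u$. The double sum equals
$$\|\nabla u\|^2+2u\,\theta(J\nabla u)+u^2\sum_{j,k}\big\langle(\nabla_jJ)e_k,(\nabla_kJ)e_j\big\rangle .$$
The middle term is $4\|\nabla u\|^2$. The last sum does not depend on the basis used for the index $j$. Replacing $e_j$ by $Je_j$ changes its sign, by (A.8) and $(\nabla J)J=-J\nabla J$. So it vanishes.

The left side of the integral identity is thus $-4\int\|\nabla u\|^2\le0$, while the right side is positive. This is a contradiction. ∎

**Lemma A.8.** *The structure $J$ of Lemma A.6 is smooth on a dense open set.*

*Proof.* We have seen that all eigenvalues of shape operators have even multiplicity. Let $O$ be the open set of points at which some shape operator has $m$ distinct eigenvalues.

Near a point of $O$, the eigenspaces of such an operator form $m$ smooth plane fields. On each of them $J$ is a rotation by $\pm\pi/2$. The signs are $W^{1,2}$ functions with values in $\{\pm1\}$, so they are locally constant. Hence $J$ is smooth on $O$.

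Suppose that a nonempty open set $U$ misses $O$. We will find a round sphere in $\mathbb M$ that contradicts Lemma A.7.

*Finding critical submanifolds.* Let $N$ be the normal bundle of $\mathbb M$ in the Euclidean space, regarded as a set of pairs $(y,\xi)$. Choose a point of $N$ over $U$ at which the number of distinct eigenvalues of $A_\xi$ is maximal. Nearby, the eigenvalues are smooth and have constant multiplicities. One of them, $\kappa$, has even multiplicity $p\ge4$.

Since $A_{\xi+ty}=A_\xi-tI$, we may assume that $\kappa=0$ at the chosen point. For the same reason, $\mathcal C=\{\kappa=0\}$ is a hypersurface of $N$ near that point. We will repeatedly use the following fact. If an eigenvalue $\kappa$ has constant multiplicity along a smooth curve of symmetric operators $A$, and $P$ is its eigenprojection, then
$$P\dot AP=\dot\kappa P.\tag{A.11}$$

On the unit sphere, squared distance functions are affine functions of height functions. Morse height functions on $\mathbb M$ have only even indices, so they are perfect. Thus $\mathbb M$ is taut.

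For $q=(y,\xi)\in\mathcal C$, let $\Sigma_q$ be the component through $y$ of the critical set of $h_\xi$. Put $Q=\nabla^2h_\xi=A_{\xi^\perp}$, where $\xi^\perp$ is the normal part of the constant vector $\xi$. By Proposition A.2, $\Sigma_q$ is a closed taut $p$-manifold with $T\Sigma_q=\ker Q$. Along $\Sigma_q$ we have $\nabla h_\xi=0$, so the Ricci identity shows that $\nabla Q$ is a totally symmetric tensor there.

*Showing that $\Sigma_q$ is round.* Let $E=T_y\Sigma_q$. Apply (A.11) to curves in $N$ through $q$. It shows that $A_\zeta$, for normal $\zeta$, and $\nabla_vQ$, for tangent $v$, compress to multiples of the identity on $E$. For vector fields $X,Y$ tangent to $\Sigma_q$, differentiating $QY=0$ gives
$$\langle\nabla_XY,Qv\rangle=-\langle(\nabla_vQ)X,Y\rangle .$$
Here $Qv$ ranges over the orthogonal complement of $E$ in $T_y\mathbb M$. So the second fundamental form of $\Sigma_q$ in the Euclidean space has the form $\langle X,Y\rangle\eta_q$ at $y$. These formulas also show that $\eta_q$ is smooth in $q$, and that $\langle\eta_q,y\rangle=-1$.

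If $\zeta\perp E$ and $\langle\zeta,\eta_q\rangle>0$, then $y$ is a nondegenerate local minimum of $h_\zeta$ on $\Sigma_q$. It is a global minimum, since otherwise a nearby Morse height function would have two local minima, contrary to tautness. Taking limits and using both signs, we see that $h_\zeta$ is constant on $\Sigma_q$ whenever $\zeta\perp E+\mathbb R\eta_q$.

Hence $\Sigma_q$ lies in the intersection of the unit sphere with $y+E+\mathbb R\eta_q$. This intersection is a round $p$-sphere depending smoothly on $q$, and it equals the closed $p$-manifold $\Sigma_q$.

*Restricting $J$ to almost every sphere.* Let $\mathcal F=\{(q,z):q\in\mathcal C,\ z\in\Sigma_q\}$, a smooth sphere bundle over $\mathcal C$. Define $\Psi:\mathcal F\to N$ by $\Psi(q,z)=(z,\xi)$, where $q=(y,\xi)$.

The differential of the map $G(y,\xi)=\xi$ on $N$ has kernel $\ker A_\xi\times\{0\}$. So $G|_{\mathcal C}$ has rank at least $\dim\mathcal C-p$. Moreover, $d\Psi$ maps the $p$ fiber directions injectively into $\ker dG$. Therefore $d\Psi$ has rank at least $\dim\mathcal C=\dim N-1$.

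The shape operator has constant rank along $\Psi$, whereas its derivative in the vertical direction $(0,z)$ is $-I$. By (A.11), $(0,z)$ is not in the image of $d\Psi$. This image and $(0,z)$ thus span the tangent space of $N$. It follows that $(q,z)\mapsto z$ is a submersion from $\mathcal F$ to $\mathbb M$.

Pulling back by a submersion preserves null sets and $W^{1,2}_{\rm loc}$, and the chain rule holds. By Fubini's theorem, we can therefore fix $\Sigma=\Sigma_q$ with the following properties. The restriction $J|_\Sigma$ is of class $W^{1,2}$, and its derivative is the restriction of $\nabla J$. Almost everywhere on $\Sigma$, the conclusions of Lemma A.6 hold, together with
$$[\nabla J,Q]+[J,\nabla Q]=0.\tag{A.12}$$
Here (A.12) is the derivative of $[J,Q]=0$ on $\mathbb M$. It is linear in $\xi$, so it holds for all $\xi$ outside a single null set.

*Verifying that the restriction is balanced.* Since $J$ commutes with $Q$, it preserves $T\Sigma=\ker Q$ and its orthogonal complement. Let $J'=J|_{T\Sigma}$. Its covariant derivative on $\Sigma$ is the compression of $\nabla J$ to $T\Sigma$, so $J'$ satisfies (A.8).

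For $X\in T\Sigma$ and $v\in T\mathbb M$, (A.12) and the symmetry of $\nabla Q$ give
$$Q(\nabla_vJ)X=J(\nabla_XQ)v-(\nabla_{JX}Q)v .$$
Let $Q^+$ be the pseudo-inverse of $Q$, and let $\delta$ be the absolute value of the product of its nonzero eigenvalues. Then $\delta$ is smooth and positive on $\Sigma$. Summing over an orthonormal basis $(v_l)$ of the complement of $T\Sigma$ in $T\mathbb M$, we find
$$\sum_l\langle(\nabla_{v_l}J)X,v_l\rangle=\operatorname{tr}(Q^+J\,\nabla_XQ)-\operatorname{tr}(Q^+\nabla_{JX}Q)=-(JX)\log\delta .$$
The first trace vanishes because $Q^+J$ is skew-symmetric. Subtracting this identity from (A.9) shows that $J'$ is $u_0\delta^{-1/2}$-balanced on $\Sigma$. This contradicts Lemma A.7, and so $O$ is dense. ∎

In the next lemma, $\mathbb M$ need not lie in a sphere.

**Lemma A.9.** *Suppose that near $x\in\mathbb M$ there is a smooth $\rho$-balanced structure $J$ commuting with all shape operators. Then (3.1) holds at $x$ for all sufficiently small $r$.*

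*Proof.* Place the origin at $x$. Let $F$ be the position vector and $s=\|F\|^2$. Write $(\cdot,\cdot)$ for the complex bilinear extension of the Euclidean product. Let $T'$ and $T''$ be the eigenbundles of $J$ for $i$ and $-i$. Their fibers are isotropic subspaces of $\mathbb C^D$.

For sections $X,Y$ of $T'$, we have $\mathrm{II}(X,Y)=\mathrm{II}(JX,JY)=-\mathrm{II}(X,Y)$. By (A.8), we also have $i(\nabla_XJ)Y=J(\nabla_XJ)Y=-i(\nabla_XJ)Y$. So both $\mathrm{II}(X,Y)$ and $(\nabla_XJ)Y$ vanish. Therefore the ambient derivative satisfies
$$\partial_XY\in T'\qquad\text{for sections }X,Y\text{ of }T'.\tag{A.13}$$
In particular $J$ is integrable, and we may use holomorphic coordinates near $x$.

*Constructing a vector field.* For $y$ near $x$, the pairing of $T'_y$ with $T''_x$ is nondegenerate. Fix a basis $(w_l)$ of $T''_x$, and let $(Y_l)$ be the dual frame of $T'$. Put
$$Y=\sum_l(F,w_l)\,Y_l,\qquad G=F-Y .$$
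Then $(G,w_l)=0$ for all $l$. For $X\in T'$, the vector $\partial_XG=X-\partial_XY$ lies in $T'$ by (A.13), and it pairs to zero with every $w_l$. So it vanishes. Thus $G$ is antiholomorphic, and $\nabla_XY=X$ for $X\in T'$.

By the conjugate of (A.13) and $F(x)=0$, we have $\bar\partial^\beta F(x)\in T''_x$ for every multi-index $\beta$. Since $T''_x$ is isotropic, all the derivatives $\bar\partial^\beta(F,w_l)$ vanish at $x$. By the Leibniz rule, so do all $\bar\partial^\beta Y$. The Taylor coefficients of $G$ at $x$ therefore lie in $T''_x$, and $G$ takes its values in $T''_x$ near $x$. Hence $(G,G)=(Y,Y)=0$, which gives
$$Ys=2(Y,F)=2(Y,G)=(F,F)=s.\tag{A.14}$$

*Evaluating its divergence.* The endomorphism $\nabla Y$ is the identity on $T'$. Let $t$ be the trace of its block from $T''$ to $T''$. Then $\operatorname{div}Y=m+t$ and $\operatorname{tr}(J\nabla Y)=i(m-t)$. From
$$i\operatorname{div}Y=\operatorname{div}(JY)=\theta(Y)+\operatorname{tr}(J\nabla Y)$$
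and (A.9), we obtain $t=-Y\log\rho$. Therefore
$$\operatorname{div}(\rho Y)=m\rho.\tag{A.15}$$

*Integrating.* Choose $r_x>0$ so that $Y$ is defined and satisfies (A.14) and (A.15) on $\mathbb M\cap B(x,r_x)$. Let $k$ be smooth on $[0,\infty)$ and supported in $[0,1]$. For $r<r_x$, these two identities give
$$\frac{d}{dr}\Big(r^{-d}\int k(s/r^2)\,\rho\Big)=-2r^{-d-1}\int\operatorname{div}\big(k(s/r^2)\,\rho Y\big)=0 .$$
The differentiated expression therefore equals its limit as $r\to0$, which is $\rho(x)\int_{\mathbb R^d}k(\|z\|^2)\,dz$. Letting $k$ increase to the indicator of $[0,1)$ completes the proof. ∎

**Lemma A.10.** *If $L\rho=0$, then $\mathbb M$ and $\rho$ are real-analytic.*

*Proof.* Since $\rho>0$, we have $\lambda_0=0$. By Theorem 3.4, the embedding maximizes $\lambda_0$ among all embeddings of $\mathbb M$. As $\lambda_0$ is simple, it is differentiable along smooth variations, and its derivative vanishes. So the embedding and $\rho$ together form a critical point of
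$$\int\big(\|\nabla\rho\|^2+c\rho^2\big).$$

Write $\mathbb M$ locally as the graph of a map $f$. The Euler–Lagrange system for $(f,\rho)$ is real-analytic. The equation for $f$ has order four in $f$ and at most two in $\rho$. The equation $L\rho=0$ has order two in both unknowns.

Assign the Douglis–Nirenberg weights $4,3$ to the unknowns $f,\rho$, and $0,-1$ to the two equations. The principal symbol is then block diagonal. The block for $\rho$ is that of the Laplacian.

For the other block, $c$ is a quadratic form in the second derivatives of $f$. Its value on $\zeta\otimes\zeta\otimes w$ is $-\frac14\|\zeta\|^4\|w^\perp\|^2$. Here $w$ is vertical for the graph, and its normal part $w^\perp$ is nonzero unless $w=0$. Since $\rho>0$, the block for $f$ is definite for $\zeta\ne0$. Proposition A.3 now applies. ∎

*Proof of Theorem 3.5.* By (2.1), the limit in (a) equals $-\frac12L\rho(x)$. Suppose that (a) fails, so that $L\rho\ge0$. By Theorem 3.4,
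$$0\le\int u_0\,L\rho=\lambda_0\int u_0\,\rho\le0 .$$
Hence $\lambda_0=0$ and $L\rho=0$.

Let $\widetilde{\mathbb M}$ be the image of $\mathbb M$ under inverse stereographic projection. By (2.2), $\tilde\rho=e^{-(d-2)\sigma/2}\rho$ is a positive solution of $\widetilde L\tilde\rho=0$. Lemmas A.6 and A.8 give a smooth $\tilde\rho$-balanced structure $J$ on a dense open set $O$, commuting with all shape operators of $\widetilde{\mathbb M}$.

These properties transfer to $\mathbb M$ and $\rho$:

- Shape operators change only by nonzero factors and by multiples of the identity.
- For smooth orthogonal $J$, (A.8) is equivalent to integrability, which does not involve the metric.
- Condition (A.9) says that $\operatorname{div}(u^2J\nabla v)=0$ for all smooth $v$. This is preserved when the metric is multiplied by $e^{2\sigma}$ and $u^2$ by $e^{-(d-2)\sigma}$.

By Lemma A.9, (3.1) therefore holds for each $x\in O$ and all sufficiently small $r$.

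By Federer (1959, Theorem 4.18), $\operatorname{dist}(x-y,T_y\mathbb M)\le\|x-y\|^2/(2\tau)$ for $x,y\in\mathbb M$. So $s=\|\cdot-x\|^2$ has no critical values in $(0,4\tau^2)$. By Lemma A.10, the flow of $\nabla s/\|\nabla s\|^2$ identifies $\{0<s<4\tau^2\}$ analytically with the product of an interval and a compact level set. Hence $r\mapsto\mathbb P(B(x,r))$ is analytic on $(0,2\tau)$.

Thus (3.1) holds on this whole interval for $x\in O$. Both sides of (3.1) are continuous in $x$, so it holds for every $x\in\mathbb M$. This proves (b).

Conversely, assume (b). Comparing radial distributions gives
$$\rho_\varepsilon(x)-\rho(x)=\int_{\|y-x\|\ge2\tau}K_\varepsilon(\|y-x\|)\,d\mathbb P(y)-\rho(x)\int_{z\in\mathbb R^d,\ \|z\|\ge2\tau}K_\varepsilon(\|z\|)\,dz .$$
The Gaussian tail bound yields (3.2), which excludes (a).

We have shown that (b) is equivalent to $L\rho=0$. This in turn is equivalent to $\lambda_0=0$ with $\rho$ proportional to $u_0$. ∎

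### A.4 Proof of Corollary 3.6

Since $K_\varepsilon^2=(4\pi\varepsilon^2)^{-d/2}K_{\varepsilon/\sqrt2}$, (2.1) gives $\operatorname{Var}\rho_{n,\varepsilon}(x)\asymp(n\varepsilon^d)^{-1}$ for small $\varepsilon$, uniformly in $x$ and $n$.

In case (a), the maximal squared bias is of order $\varepsilon^4$ for small $\varepsilon$. Minimizing $\varepsilon^4+(n\varepsilon^d)^{-1}$ gives the claim. In case (b), take $\varepsilon^2=2\tau^2/\log n$ and use (3.2). ∎

### A.5 Proof of Propositions 4.1 and 4.2

*Proof of Proposition 4.1.* The orbit carries the Kirillov–Kostant–Souriau symplectic form, so Assumption 3.3 holds. Its Riemannian and symplectic volumes are both invariant, and hence proportional.

For $x\in\mathbb M$, the function $\|y-x\|^2=2\|x\|^2-2\langle x,y\rangle$ is a Hamiltonian for a one-parameter subgroup of a torus fixing $x$. By the equivariant Darboux theorem, it is a quadratic form in suitable symplectic coordinates centered at $x$. This form is positive definite. So the volume of $\mathbb M\cap B(x,r)$ is a constant multiple of $r^d$ for small $r$, and letting $r\to0$ shows that the constant is $\omega_d$.

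The bias for the uniform density is therefore exponentially small at each point. By Theorem 3.5, case (b) holds and $L1=0$. On a compact Möbius image, (2.2) gives $\widetilde L\,e^{-(d-2)\sigma/2}=0$, and Theorem 3.5 applies again. ∎

*Proof of Proposition 4.2.* On a $p$-sphere of radius $R$ with uniform density,
$$\rho_\varepsilon/\rho=\sqrt{2\pi z}\,e^{-z}I_{(p-1)/2}(z),\qquad z=R^2/\varepsilon^2,$$
where $I_\nu$ is the modified Bessel function. The ratio $\rho_\varepsilon/\rho$ is multiplicative under products. The expansions of $I_0$ and $I_1$ at infinity give
$$\frac{\rho_\varepsilon}{\rho}=\Big(1+\frac{\varepsilon^2}8+\frac{9\varepsilon^4}{128}\Big)\Big(1-\frac{\varepsilon^2}8-\frac{5\varepsilon^4}{384}\Big)+O(\varepsilon^6)=1+\frac{\varepsilon^4}{24}+O(\varepsilon^6).$$
Finally, $S^1\times S^3$ is parallelizable and has no second cohomology, so every spin$^c$ structure on it has index zero. ∎
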